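\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}

\newcommand{\veg}{\mathbf{g}}
\newcommand{\veh}{\mathbf{h}}
\newcommand{\vew}{\mathbf{w}}
\newcommand{\vex}{\mathbf{x}}
\newcommand{\vey}{\mathbf{y}}
\newcommand{\veX}{\mathbf{X}}
\newcommand{\veo}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{CD}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}{Definition}

\title{On 0/1 Circuits and Tight Circuit Diameter Bounds\\ for Forest Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circuit diameter of a polytope counts the steps needed to travel between extreme-points when every circuit is an admissible direction. Borgwardt, Crawford, Kafer, Lee, and Morrison showed that the forest polytope of a graph, described by its rank inequalities, has circuit diameter at most $9$, and at most $7$ if the graph is complete. We replace both constants by the optimal ones.

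First, we prove that any two nonempty forests are joined by a walk of at most three steps that uses only 0/1 circuits and visits only forests. Hence the circuit diameter is at most $4$ for every graph. Infinitely many graphs attain this bound, even when all circuits are allowed.

Second, we determine the circuit diameter for all triangle-free graphs and all graphs of minimum degree at least two. For a graph of the latter kind on at least four vertices it equals $3$, with the $5$-cycle as the only exception. In particular, it equals $3$ for the complete graph $K_n$ for all $n\geq4$.
\end{abstract}

\noindent\textbf{Keywords:} circuit diameter, 0/1 circuits, forest polytope, graphic matroid

\smallskip
\noindent\textbf{MSC codes:} 05C05, 52B05, 52B12, 90C05, 90C27

\section{Introduction}\label{sec:intro}

The \emph{circuits} of a rational polytope $\{\vex:B\vex\leq\mathbf{d}\}$ are the directions $\veg\neq\veo$ for which $B\veg$ has minimal support \cite{g-75,r-69}. They include all edge directions. Borgwardt, Finhold, and Hemmecke \cite{bfh-15} used them to define the \emph{circuit diameter}, a relaxation of the combinatorial diameter in which each step follows a circuit as far as feasibility permits. Natura \cite{n-26} recently proved a polynomial bound on the circuit diameter of all polyhedra. Computing the exact value is NP-hard in general \cite{ns-25}.

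Some polytopes from combinatorial optimization have so many circuits that their circuit diameter is bounded by a constant. Kafer, Pashkovich, and Sanit\`a \cite{kps-19} found the exact values for the matching, perfect matching, and traveling salesman polytopes of $K_n$. For large $n$ these are $2$, $1$, and $1$. Borgwardt, Crawford, Kafer, Lee, and Morrison \cite{bcklm-25} proved that forest polytopes also have bounded circuit diameter, and that circuits with entries in $\{0,\pm1\}$ are enough for this. Their theorems place the value between $3$ and $9$ for graphs of rank at least three, and between $3$ and $7$ for complete graphs. To our knowledge, these are the best bounds available. In this paper we find the optimal upper bound in both settings.

Section \ref{sec:prelim} fixes our notation. Section \ref{sec:contributions} describes the results and what they take from earlier work.

\subsection{Preliminaries}\label{sec:prelim}

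Throughout, $G=(V,E)$ is a simple graph with $E\neq\emptyset$. Isolated vertices affect neither the polytope nor its circuits, so we assume that there are none. Forests are regarded as edge sets. Thus $V(F)$ is the set of ends of the edges of $F$, and every component of $F$ has an edge. The \emph{rank} of $G$ is the size of a maximal forest. We write $\veX(F)$ for the characteristic vector of $F$, and we abbreviate $\veX(\{e\})$, $F\cup\{e\}$, and $F\setminus\{e\}$ to $\veX(e)$, $F+e$, and $F-e$. For $\vex\in\R^E$ and $U\subseteq V$, let $\vex[U]$ be the sum of $\vex(e)$ over all edges $e$ with both ends in $U$.

\begin{definition}
The \textbf{forest polytope} $P(G)\subseteq\R^E$ is given by
\begin{equation}\label{MWF}\tag{MWF}
\vex[U]\leq|U|-1\quad\forall\,\emptyset\neq U\subseteq V,
\qquad\qquad \vex(e)\geq0\quad\forall e\in E.
\end{equation}
\end{definition}

Its extreme-points are the characteristic vectors of the forests of $G$ \cite{e-71}. Let $B$ be the constraint matrix of \eqref{MWF}. Up to sign, the row for $\vex(uv)\geq0$ repeats the row for $U=\{u,v\}$.

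\begin{definition}
A \textbf{circuit} is a vector $\veg\neq\veo$ with coprime integer entries such that no $\vey\neq\veo$ satisfies $\supp(B\vey)\subsetneq\supp(B\veg)$. It is a \textbf{0/1 circuit} if $\veg\in\{0,\pm1\}^E$.
\end{definition}

\begin{definition}
A \textbf{circuit walk} of length $k$ is a sequence $\vex_0,\ldots,\vex_k\in P(G)$ with $\vex_{i+1}=\vex_i+\epsilon_i\veg_i$, where $\veg_i$ is a circuit and $\epsilon_i>0$ is the largest feasible step length. The \textbf{circuit diameter} $\CD(G)$ is the least $k$ such that each extreme-point can be reached from each other one by a circuit walk of length at most $k$.
\end{definition}

As in \cite{bcklm-25}, these notions refer to the formulation \eqref{MWF}, which may have redundant rows. For a complete graph, all of its nonzero rows define facets \cite[Chapter 40]{s-03}. So $\CD(K_n)$ is also the circuit diameter with respect to a minimal description, the convention of \cite{kps-19}.

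For forests $F$ and $F'$, we write $F\sim F'$ if $F=F'$ or $\veX(F')-\veX(F)$ is a circuit. This relation is symmetric. Let $d(F,F')$ be the least $k$ for which there are forests $F=M_0\sim\cdots\sim M_k=F'$. Since $P(G)\subseteq[0,1]^E$, a step between distinct 0/1 points cannot be prolonged. A shortest such sequence is therefore a circuit walk along 0/1 circuits, and
\[
\CD(G)\leq\max_{F,F'}d(F,F').
\]

Finally, we need some notation for a forest $F$. For a vertex or vertex set $W$, let $\delta_F(W)$ be the set of edges of $F$ with at least one end in $W$, and let $N_F[W]$ consist of $W$ and its neighbors in $F$. For $e\notin F$, let $\Pi_F(e)$ be the path in $F$ between the ends of $e$, taken to be empty if there is no such path.

\begin{definition}
A \textbf{2-path from a vertex} $u$ is a path $utt'$ on three distinct vertices. Its \textbf{second edge} is $tt'$. A \textbf{2-path from an edge} $e$ is a 2-path from an end of $e$ that does not use $e$; it may finish at the other end of $e$. We write $S_F(u)$ for the set of second edges of the 2-paths from $u$ in $F$.
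\end{definition}

We will use two simple facts without comment. Every edge of $S_F(u)$ joins vertices at distances $1$ and $2$ from $u$ in $F$. A tree has an edge from which it contains no 2-path if and only if its diameter is at most $3$.

\subsection{Contributions}\label{sec:contributions}

We answer the following question, which is left open by \cite[Theorems 4.12--4.14]{bcklm-25}.

\begin{question}
What is the largest value of $\CD(G)$, and what is the value of $\CD(K_n)$?
\end{question}

Our main result, Theorem \ref{thm:main}, states that $d(F_1,F_2)\leq3$ for all nonempty forests $F_1,F_2$ of any graph. It follows that $\CD(G)\leq4$, and Theorem \ref{thm:four} shows that this is tight. It also follows that only walks to or from the empty forest can require a fourth step. By studying these walks, we find $\CD(G)$ for all graphs of rank at least three outside one narrow class (Theorem \ref{thm:exact} and Corollary \ref{cor:complete}). Graphs of smaller rank have at most three edges and are treated at the start of Section \ref{sec:exact}. For rank at least three, the bounds compare as follows.

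\begin{center}
\begin{tabular}{l|c|l}
graphs & theorems of \cite{bcklm-25} & this paper\\\hline
all & $3\leq\CD\leq9$ & $3\leq\CD\leq4$, both attained\\
complete & $3\leq\CD\leq7$ & $\CD=3$\\
minimum degree $\geq2$ & $3\leq\CD\leq9$ & $\CD=3$, except $\CD(C_5)=4$\\
triangle-free & $3\leq\CD\leq9$ & exact value for each graph
\end{tabular}
\end{center}

It is remarked in \cite[Section 1.2 and after Theorem 4.14]{bcklm-25} that a lower bound of $4$ holds for most graphs. Corollary \ref{cor:complete} shows that this remark needs to be corrected. The reason is that a walk can save a step by borrowing edges outside its target. For example, Lemma \ref{lem:one} below gives the following walk in $K_5$:
\[
\emptyset\sim\{13\}\sim\{15,23,34\}\sim\{12,23,34,45\}.
\]

Several of our tools come from earlier work. We certify circuits through the uniqueness criterion of \cite[Proposition 1]{kps-19}, using the balanced sets and balanced pairs of \cite{bcklm-25}. The idea of trading one edge against many, and restoring that edge afterwards, is from \cite[Theorems 4.12 and 4.13]{bcklm-25}, whose proofs use special cases of Lemma \ref{lem:one}. Lemma \ref{lem:obstruction} extends an argument in the proof of \cite[Theorem 4.14]{bcklm-25} to circuits with arbitrary entries. The walks in \cite{bcklm-25} shrink one forest to a few edges and then build the other. Our main new ingredient is to adapt the two forests to each other, with one step on each side, so that the whole remaining difference is a single circuit.

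Section \ref{sec:circuits} provides the circuits we need. Section \ref{sec:three} proves the upper bound, and Section \ref{sec:exact} derives the exact values. Section \ref{sec:concl} describes what remains open.

\section{Circuits of the Rank Inequalities}\label{sec:circuits}

Following \cite{bcklm-25}, we call $U\subseteq V$ \emph{balanced} for $\veg$ if $\veg[U]=0$. An edge \emph{lies in} $U$ if both its ends do. Two edges of $\supp(\veg)$ form a \emph{balanced pair} if they are the only edges of $\supp(\veg)$ in some balanced set. Note that $\supp(B\vey)\subseteq\supp(B\veg)$ holds exactly when every set balanced for $\veg$ is balanced for $\vey$. In that case $\supp(\vey)\subseteq\supp(\veg)$.

We begin with a necessary condition that applies to all circuits.

\begin{lemma}\label{lem:obstruction}
Let $\veh$ be a real multiple of a circuit, with at least two nonzero entries. Then $\veh$ has entries of both signs. If $\veh$ is nonnegative on $E-e$, then $\veh(e)<0$, and
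\[
\veh(e)+\veh(f)+\veh(f')\leq0
\]
for every 2-path from $e$ in $G$ with edges $f$ and $f'$.
\end{lemma}

\begin{proof}
Every $f\in\supp(\veh)$ lies in a balanced set, since otherwise $\supp(B\veX(f))\subsetneq\supp(B\veh)$. Hence both signs occur.

Now let $\veh$ be nonnegative on $E-e$, so that $\veh(e)<0$. Consider a 2-path from $e$ with first edge $f$ and second edge $f'$. If $\veh(f')>0$, choose a balanced set $U$ containing $f'$. It must contain $e$, and so it also contains $f$. Thus $\veh(e)+\veh(f)+\veh(f')\leq\veh[U]=0$. If $\veh(f')=0<\veh(f)$, a balanced set containing $f$ gives the same inequality. If both entries vanish, there is nothing to prove.
\end{proof}

For a sufficient condition, let $\veg\in\{0,\pm1\}^E$ have support $\Sigma\neq\emptyset$. We call $e,f\in\Sigma$ \emph{linked} if
\[
\vey(e)/\veg(e)=\vey(f)/\veg(f)\qquad\text{whenever }\supp(B\vey)\subseteq\supp(B\veg).
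\]
This is an equivalence relation on $\Sigma$.

\begin{lemma}\label{lem:linked}
Suppose that $f\in\Sigma$ lies in a balanced set $U$ and that the other edges of $\Sigma$ in $U$ are mutually linked. Then $f$ is linked to them. In particular, the edges of a balanced pair are linked. If all edges of $\Sigma$ are linked, then $\veg$ is a circuit.
\end{lemma}

\begin{proof}
Let $\supp(B\vey)\subseteq\supp(B\veg)$. For some $\lambda$, the vector $\vey-\lambda\veg$ vanishes on all edges in $U$ other than $f$. Since $(\vey-\lambda\veg)[U]=0$, it vanishes on $f$ as well. If all edges of $\Sigma$ are linked, then every such $\vey$ is a multiple of $\veg$, so $\supp(B\veg)$ is minimal.
\end{proof}

These two lemmas determine when one edge can be traded against a set of edges.

\begin{lemma}\label{lem:one}
Let $e\in E$ and $Y\subseteq E-e$, where $Y$ may be empty. Then $\veX(Y)-\veX(e)$ is a circuit if and only if $Y$ contains no 2-path from $e$.
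\end{lemma}

\begin{proof}
Necessity follows from Lemma \ref{lem:obstruction}. For sufficiency, let $f\in Y$ and let $U$ consist of the ends of $e$ and $f$. A further edge of $Y$ in $U$ would join an end of $e$ not on $f$ to an end of $f$ not on $e$. Together with $f$, it would form a 2-path from $e$. So $e$ forms a balanced pair with every $f\in Y$, and Lemma \ref{lem:linked} applies.
\end{proof}

Let $F$ be a forest and $e\in E\setminus F$. We say that $R\subseteq F$ \emph{shields} $e$ in $F$ if $R$ contains an edge of every 2-path from $e$ in $F$. Taking $Y=F\setminus R$ gives the form of Lemma \ref{lem:one} that we use most often.

\begin{corollary}\label{cor:shield}
If $R$ shields $e$ in $F$ and $R+e$ is a forest, then $F\sim R+e$.
\end{corollary}

In Section \ref{sec:exact} we also need a step that inserts two edges.

\begin{lemma}\label{lem:twins}
Let $u$ and $u'$ be distinct leaves of a forest $F$ with the same neighbor $p$. Let $q$ be an end of an edge of $F\setminus\delta_F(p)$, and suppose that $qu,qu'\in E$. Then
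\[
M=(\delta_F(p)\setminus\{pu,pu'\})\cup\{qu,qu'\}
\]
is a forest, and $F\sim M$.
\end{lemma}

\begin{proof}
The vertices $u$ and $u'$ have degree one in $M$, and all other edges of $M$ contain $p$. So $M$ is a forest. The vector $\veX(F)-\veX(M)$ is negative on $qu$ and $qu'$. It is positive on $pu$, $pu'$, and the set $Y=F\setminus\delta_F(p)$, whose edges avoid $p$, $u$, and $u'$.

Each edge of $Y$ at $q$ forms a balanced pair with both $qu$ and $qu'$, and there is such an edge. Since $pq$ is not in the support, $(pu,qu)$ and $(pu',qu')$ are balanced pairs too. Hence all support edges at $p$ or $q$ are linked. If $tt'\in Y$ avoids $q$, then $\{q,t,t'\}$ contains one or two support edges, all positive. Adding $u$, or both $u$ and $u'$, gives a balanced set in which $tt'$ is the only support edge avoiding $q$. The claim follows from Lemma \ref{lem:linked}.
\end{proof}

\section{Three Steps between Nonempty Forests}\label{sec:three}

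In this section, $F_1$ and $F_2$ are distinct nonempty forests, $D_1=F_1\setminus F_2$, and $D_2=F_2\setminus F_1$. We write $\delta_i$, $S_i$, and $\Pi_i$ for $\delta_{F_i}$, $S_{F_i}$, and $\Pi_{F_i}$.

\subsection{Nested Forests and Triangles}

Suppose first that one forest contains the other. Then we remove an edge of the smaller forest and restore it in the next step.

\begin{lemma}\label{lem:nested}
If $F_1\subseteq F_2$, then $d(F_1,F_2)\leq3$.
\end{lemma}

\begin{proof}
Choose $c=uq\in F_1$. If no edge of $D_2$ meets $c$, then $F_1\sim F_2-c\sim F_2$ by Lemma \ref{lem:one}. Otherwise, we may assume that there is an edge $b=uv\in D_2$. Let $Y=S_{D_2}(u)\cup S_{D_2}(q)$. Since $D_2+c$ is a forest, the edges of $Y$ avoid $u$ and $q$. In particular, $b\notin Y$. We claim that
\[
F_1\;\sim\;F_2\setminus(Y+c)\;\sim\;F_2-b\;\sim\;F_2.
\]
The three differences are $\veX(D_2\setminus Y)-\veX(c)$, then $\veX(Y+c)-\veX(b)$, and finally $\veX(b)$. The first and the last are circuits by Lemma \ref{lem:one}.

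For the second, we check that $Y+c$ contains no 2-path from $b$. The edge $c$ is a component of $Y+c$, so there is no 2-path from $u$. A 2-path $vtt'$ would avoid $u$ and $q$, making $quvtt'$ a path in $F_2$. Then $t'$ would be at distance at least $3$ from both $u$ and $q$, contradicting $tt'\in Y$.
\end{proof}

Next, we show that any triangle in the symmetric difference leads to a short walk.

\begin{lemma}\label{lem:triangle}
If $D_1\cup D_2$ contains a triangle, then $d(F_1,F_2)\leq3$.
\end{lemma}

\begin{proof}
By symmetry, we may assume that the triangle consists of $uq,qv\in D_1$ and $b=uv\in D_2$. No path joins $u$ and $v$ in $F_2-b$. We may therefore name these two vertices so that no path joins $u$ and $q$ in $F_2-b$. Put $a=uq$ and
\[
R_1=(S_1(u)\cup S_1(v))-a,\qquad R_2=\delta_2(q)\cup S_{F_2-b}(u).
\]

The set $R_1$ consists of $\delta_1(q)-a$ and of edges whose ends are at distances $2$ and $3$ from $q$ in $F_1$. So it has no edge at $u$, its only edge at $v$ is $qv$, and it contains no 2-path from $q$. It shields $b$ in $F_1$, because the only 2-path from $b$ with second edge $a$ is $vqu$, and $vq\in R_1$.

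The edges of $S_{F_2-b}(u)$ belong to the component of $u$ in $F_2-b$, which is disjoint from $N_{F_2}[q]$ and does not contain $v$. Also, $qu,qv\notin F_2$. So $R_2$ has no edge at $u$ or $v$, and it contains no 2-path from $q$. By construction, $R_2+b$ shields $a$ in $F_2$.

It follows that $M_1=R_1+b$ and $M_2=R_2+b+a$ are forests. By Corollary \ref{cor:shield}, $F_1\sim M_1$ and $F_2\sim M_2$. It remains to show that
\[
\veg=\veX(M_2)-\veX(M_1)=\veX(R_2+a)-\veX(R_1)
\]
is a circuit. In its support $\Sigma$, the only edge at $u$ is the positive edge $a$, and the only edge at $v$ is the negative edge $qv$. These form a balanced pair, and every other edge of $\Sigma$ at $q$ forms a balanced pair with one of them. So all edges of $\Sigma$ at $q$ are linked.

Let $tt'\in\Sigma$ avoid $q$. Then it also avoids $u$ and $v$. Neither $R_1$ nor $R_2$ contains a 2-path from $q$, so each of $qt$ and $qt'$ is either absent from $\Sigma$ or has sign opposite to $tt'$. Hence $\veg[\{q,t,t'\}]$ equals $-1$, $0$, or $1$. Adding $u$, nothing, or $v$, respectively, gives a balanced set in which $tt'$ is the only edge of $\Sigma$ avoiding $q$. By Lemma \ref{lem:linked}, $\veg$ is a circuit.
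\end{proof}

\subsection{General Pairs of Forests}

For the remaining pairs, we build the walk around two incident edges.

\begin{definition}
A \textbf{corner} is a pair $(a,b)$ of edges $a=uq\in D_1$ and $b=uv\in D_2$ with a common end $u$. It is \textbf{blocked} if $b\in\Pi_2(a)$ and $q$ is a leaf of $F_1$, or if $a\in\Pi_1(b)$ and $v$ is a leaf of $F_2$.
\end{definition}

In the next construction, the first and last steps both replace $a$ by $b$, while the middle step replaces $b$ by $a$. These two edges then link the whole support of the middle step.

\begin{lemma}\label{lem:corner}
Let $(a,b)=(uq,uv)$ be a corner, and suppose that one of the following holds:
\begin{enumerate}
\item $qv\in F_1\cap F_2$, or
\item $F_1\cup F_2$ is triangle-free and $(a,b)$ is not blocked.
\end{enumerate}
Then $d(F_1,F_2)\leq3$.
\end{lemma}

\begin{proof}
If $a\in\Pi_1(b)$, let $r_1$ be the edge of $\Pi_1(b)$ at $v$, and put
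\[
R_1=S_1(u)\cup S_{F_1-r_1}(v)\cup\{r_1\}.
\]
Otherwise, leave $r_1$ undefined and put $R_1=S_1(u)\cup S_1(v)$. In both cases, $R_1$ shields $b$ in $F_1$. We claim that
\begin{enumerate}[label=(\alph*)]
\item $R_1$ contains $\delta_1(q)-a$ and has no edge at $u$,
\item $R_1$ has no edge at $v$ other than $r_1$, and
\item every 2-path $qtt'$ in $R_1$ has $v\in\{t,t'\}$.
\end{enumerate}

We have $\delta_1(q)-a\subseteq S_1(u)$, and $r_1$ avoids $u$ because $r_1\neq b$. Under hypothesis 1, $r_1=qv$ is the only edge of $S_1(u)$ at $v$, and no path joins $u$ and $v$ in $F_1-r_1$. Under hypothesis 2, $u$ and $v$ are at distance at least $3$ in $F_1$, so the edges of $S_1(u)\cup S_1(v)$ avoid both. This proves (a) and (b).

For (c), suppose that $v\notin\{t,t'\}$. By (a), $uqtt'$ is a path in $F_1$. So $tt'$ is not in $S_1(u)$, and it is not $r_1$. By the definition of $R_1$, the vertex $v$ is then joined to $t$ or $t'$ by an edge of $F_1$ that is not $r_1$. But now $\Pi_1(b)$ is $uqtv$ or $uqtt'v$, so this edge is $r_1$ after all. This contradiction proves (c).

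Define $r_2$ and $R_2$ in the same way, exchanging $(F_1,a,q)$ with $(F_2,b,v)$. We refer to the corresponding properties of $R_2$ as (a$'$), (b$'$), and (c$'$). By (a) and (a$'$), the sets $M_1=R_1+b$ and $M_2=R_2+a$ are forests. By Corollary \ref{cor:shield}, $F_1\sim M_1$ and $F_2\sim M_2$. Let $\Sigma$ be the support of $\veg=\veX(M_2)-\veX(M_1)$. By Lemma \ref{lem:linked}, it suffices to link every edge of $\Sigma$ to $a$.

\textbf{Edges at $u$.} These are the positive edge $a$ and the negative edge $b$. We have $qv\notin\Sigma$: under hypothesis 1 it belongs to both $M_1$ and $M_2$, and under hypothesis 2 it belongs to neither. So $(a,b)$ is a balanced pair.

\textbf{Edges at $q$ or $v$.} By symmetry, we consider only $q$. Since $u$ is in no triangle of $\Sigma$, each negative edge at $q$ forms a balanced pair with $a$. By (b$'$), the only possible positive edge at $q$ besides $a$ is $r_2$. Suppose that $r_2$ is defined and positive. Then $r_2\neq qv$, so hypothesis 2 holds. Since $b\in\Pi_2(a)$ and the corner is not blocked, there is an edge $f\in\delta_1(q)-a\subseteq R_1$. As $r_2\notin R_1$, we have $f\neq r_2$, and so $f\notin R_2$ by (b$'$). Thus $f$ is negative and linked to $a$. Because $\Sigma$ is triangle-free, $(f,r_2)$ is a balanced pair.

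\textbf{All other edges.} Let $tt'\in\Sigma$ avoid $u$, $q$, and $v$. By symmetry, we may assume that it is negative. If neither $qt$ nor $qt'$ is in $\Sigma$, then $(a,tt')$ is a balanced pair. Otherwise, say $qt\in\Sigma$. By (c), this edge is positive. As in the previous paragraph, it equals $r_2$ and hypothesis 2 holds. So $(qt,tt')$ is a balanced pair, and $qt$ is already linked to $a$.
\end{proof}

If every corner is blocked, then one of the forests has a component consisting of a single edge, and we can use that edge instead.

\begin{lemma}\label{lem:blocked}
Suppose that $F_1\cup F_2$ is triangle-free, that a corner exists, and that every corner is blocked. Then $d(F_1,F_2)\leq3$.
\end{lemma}

\begin{proof}
By symmetry, we may assume that there is a corner $(a,b)=(uq,uv)$ such that $b\in\Pi_2(a)$ and $q$ is a leaf of $F_1$. Let $s=qz$ be the edge of $\Pi_2(a)$ at $q$. This path has at least three edges, so $u,q,v,z$ are distinct. Since $q$ is a leaf of $F_1$, we have $s\in D_2$, and $(a,s)$ is a corner. It is blocked, and $z$ is not a leaf of $F_2$. Hence $u$ is a leaf of $F_1$, and $a$ is a component of $F_1$.

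Every edge $b'\in F_2$ at $u$ or $q$ now forms a corner with $a$. A nonempty path $\Pi_1(b')$ has at least two edges, so it cannot contain $a$. Since $(a,b')$ is blocked, $b'\in\Pi_2(a)$. Thus $\delta_2(\{u,q\})=\{b,s\}$, and this set shields $a$ in $F_2$. The edges $b,a,s$ form a path, so $F_2\sim\{a,b,s\}$.

Define
\[
R=\begin{cases}\delta_1(v)&\text{if }vz\notin F_1,\\ S_{F_1-vz}(v)+vz&\text{if }vz\in F_1.\end{cases}
\]
The edges of $R$ avoid $u$ and $q$, so $R+a+b$ is a forest. Since $F_1$ has no 2-path from $u$, the set $R+a$ shields $b$ in $F_1$. In the first case $R$ has no edge at $z$, and in the second case $vz$ is a component of $R$. So $R$ contains no 2-path from $s$. Corollary \ref{cor:shield} and Lemma \ref{lem:one} give
\[
F_1\;\sim\;R+a+b\;\sim\;\{a,b,s\}\;\sim\;F_2.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In every graph $G$, any two nonempty forests $F_1$ and $F_2$ satisfy $d(F_1,F_2)\leq3$. Consequently, any two extreme-points of $P(G)$ are joined by a walk of at most four steps that uses only 0/1 circuits and visits only extreme-points, and
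\[
\CD(G)\leq4.
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:nested} and \ref{lem:triangle}, we may assume that $D_1$ and $D_2$ are nonempty and that $D_1\cup D_2$ is triangle-free. Suppose that $F_1\cup F_2$ contains a triangle. It has an edge in $F_1\cap F_2$. As it is contained in neither forest, it also has an edge in each of $D_1$ and $D_2$. So hypothesis 1 of Lemma \ref{lem:corner} holds.

Now let $F_1\cup F_2$ be triangle-free. If there is a corner, then Lemma \ref{lem:corner} or Lemma \ref{lem:blocked} applies. If there is none, then $V(D_1)$ and $V(D_2)$ are disjoint. Each edge of $D_1$ then forms a balanced pair with each edge of $D_2$ for the vector $\veX(F_2)-\veX(F_1)$, and $F_1\sim F_2$.

Finally, $\emptyset\sim\{e\}$ for every edge $e$, so $d(\emptyset,F)\leq4$ for every forest $F$.
\end{proof}

\section{Exact Circuit Diameters}\label{sec:exact}

By Lemma \ref{lem:obstruction}, every nonnegative circuit is a unit vector. So the first step of any circuit walk from $\veo$ ends at $\veX(e)$ for some edge $e$. Moreover, two forests with at most two edges each are joined by at most two insertions, deletions, or exchanges of an edge. Hence $\CD(G)$ equals the rank of $G$ when the rank is $1$ or $2$. For larger rank, we first study when a fourth 0/1 step is needed. We then prove lower bounds for arbitrary circuit walks.

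\subsection{Walks from the Empty Forest}

We call a forest $F$ \emph{remote} if $d(\emptyset,F)=4$. By Theorem \ref{thm:main}, a graph without remote forests has $\CD(G)\leq3$.

\begin{lemma}\label{lem:remote}
Let $F$ be remote and let $M\sim F$. Then $M$ contains a 2-path from every edge $b\in E\setminus M$. In particular, every edge of $G$ meets $V(M)$, and every component of $F$ has diameter at least $4$.
\end{lemma}

\begin{proof}
If $M$ contains no 2-path from $b$, then $\emptyset\sim\{b\}\sim M\sim F$ by Lemma \ref{lem:one}. For the last assertion, take $M=F-b$ for each $b\in F$.
\end{proof}

This severely restricts the edges of $E\setminus F$, which we call \emph{chords}.

\begin{lemma}\label{lem:chords}
Every chord $c=uq$ of a remote forest $F$ is of one of two types:
\begin{enumerate}
\item \textbf{short:} $\Pi_F(c)=uzq$, the vertex $z$ has degree at least $3$ in $F$, and every edge of $G$ meets $N_F[\{u,z,q\}]$;
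\item \textbf{long:} $\Pi_F(c)=uvxyq$, the vertices $u$ and $q$ are leaves of $F$, and every edge of $G$ meets $\{u,v,y,q\}$.
\end{enumerate}
In particular, a remote forest with a chord is a spanning tree of $G$.
\end{lemma}

\begin{proof}
Each set $M$ or $M'$ below is a forest of the form $R+c$, where $R$ shields $c$ in $F$. By Corollary \ref{cor:shield}, we may apply Lemma \ref{lem:remote} to it.

\textbf{Case 1:} $\Pi_F(c)=uzq$ for some $z$. The forest $M=\delta_F(\{u,z,q\})-uz+c$ shows that every edge meets $N_F[\{u,z,q\}]$. Suppose that $z$ has degree $2$ in $F$. Its component has diameter at least $4$, so we may assume that there is an edge $b=uv\in F$ with $v\neq z$. Take
\[
M'=S_F(q)\cup S_{F-uz}(u)\cup\{c\}.
\]
This set contains $uz$ but neither $zq$ nor $b$, and the path $quz$ is one of its components. So it has no 2-path from $u$. A 2-path $vtt'$ in $M'$ would make $qzuvtt'$ a path in $F$, and then $tt'\notin M'$. Hence $M'$ has no 2-path from $b$, a contradiction. So $c$ is short.

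\textbf{Case 2:} $\Pi_F(c)$ is empty or has at least three edges. The forest $M=\delta_F(\{u,q\})+c$ shows that every edge meets $N_F[\{u,q\}]$. Since $F\neq\emptyset$, some edge of $F$ therefore meets $c$. Take
\[
M'=S_F(u)\cup S_F(q)\cup\{c\},
\]
which has $c$ as a component. Let $b=uv$ be any edge of $F$ at $u$. Then $b\notin M'$, so $M'$ contains a 2-path $vtt'$, and this path avoids $u$ and $q$. Since $uvtt'$ is a path in $F$, the edge $tt'$ is not in $S_F(u)$. It is therefore in $S_F(q)$, and $\Pi_F(c)$ is $uvtq$ or $uvtt'q$.

The same argument applies to edges at $q$. Thus $\Pi_F(c)$ has three or four edges, and it contains every edge of $F$ at $u$ or $q$. So $u$ and $q$ are leaves of $F$. If the path had three edges, every edge of $F$ would meet its middle edge, and $F$ would have diameter $3$. Hence $c$ is long.

In both cases, all edges of $F$ meet the component containing $\Pi_F(c)$, so $F$ is a tree. It is spanning because every chord has both ends in $V(F)$.
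\end{proof}

If there is a long chord, then every edge of $F$ meets $v$ or $y$. So $F$ consists of two stars with centers $v$ and $y$ that share the vertex $x$. We call a graph a \emph{pendant pentagon} if it arises from a $5$-cycle by attaching any number of leaves, possibly none, to each of two nonadjacent vertices. Thus $F+c$ is a pendant pentagon whenever $c$ is a long chord.

\begin{lemma}\label{lem:fewchords}
A remote forest $F$ has at most one long chord. If $G$ has minimum degree at least $2$, then $F$ has no short chord.
\end{lemma}

\begin{proof}
Let $uq$ be a long chord, with path $uvxyq$. Any other long chord joins a leaf at $v$ to a leaf at $y$, and it meets $\{u,v,y,q\}$. By symmetry, we may assume that it is $u'q$ for a second leaf $u'$ at $v$. Apply Lemma \ref{lem:twins} with $p=v$. The resulting forest $M$ has no edge at $y$, and it has the path $uqu'$ as a component. So it has no 2-path from $qy$, contradicting Lemma \ref{lem:remote}.

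Now let $G$ have minimum degree at least $2$. Then every leaf of $F$ is an end of a chord, and $F$ is a spanning tree. Let $p_0p_1\cdots p_k$ be any longest path in $F$, so that $k\geq4$. The set $L$ of neighbors of $p_1$ in $F$ other than $p_2$ consists of leaves. We observe that
\begin{equation}\label{eq:short}
\text{a short chord at }u\in L\text{ equals }up_2,\text{ and its existence implies }|L|\geq2.
\end{equation}
Indeed, its path has middle vertex $p_1$, which must have degree at least $3$. If both its ends were in $L$, then every edge would meet $N_F[p_1]$. The edge $p_3p_4$ does not.

Suppose that there is no long chord. By \eqref{eq:short}, two vertices of $L$ are adjacent to $p_2$ in $G$. Lemma \ref{lem:twins} with $p=p_1$ and $q=p_2$ gives $M\sim F$ with $V(M)=N_F[p_1]$. The edge $p_3p_4$ misses this set, contradicting Lemma \ref{lem:remote}.

So there is exactly one long chord $uq$, with path $uvxyq$. Any leaf $u'\notin\{u,q\}$ of $F$ starts a longest path with $p_2=x$, and it is an end of a short chord. By \eqref{eq:short}, this chord is $u'x$. But $u'x$ misses $\{u,v,y,q\}$, so no such leaf exists. Hence $F$ is a path. Having no vertex of degree $3$ or more, it has no short chord.
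\end{proof}

\subsection{Lower Bounds and Exact Values}

We now allow all circuits and all intermediate points. The following bound is due to \cite[Theorem 4.14]{bcklm-25}. We include a short proof because we need it for a specified target.

\begin{lemma}\label{lem:three}
If $F$ is a maximal forest with $|F|\geq3$, then every circuit walk from $\veo$ to $\veX(F)$ has length at least $3$.
\end{lemma}

\begin{proof}
The first step ends at some $\veX(e)\neq\veX(F)$. If $e\in F$, then $\veX(F)-\veX(e)$ is nonnegative with at least two nonzero entries. If $e\notin F$, then $\Pi_F(e)$ contains a 2-path from $e$. In either case, Lemma \ref{lem:obstruction} shows that $\veX(F)-\veX(e)$ is not a multiple of a circuit.
\end{proof}

The next theorem shows that both constants in Theorem \ref{thm:main} are best possible. The \emph{net} is the graph obtained by attaching one leaf to each vertex of a triangle.

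\begin{theorem}\label{thm:four}
We have $\CD(G)=4$ if $G$ is
\begin{enumerate}
\item a forest in which every component has diameter at least $4$,
\item a pendant pentagon, or
\item the net.
\end{enumerate}
\end{theorem}

\begin{proof}
In case 1, let $F=E$. In case 2, let the cycle be $uvxyqu$, with the leaves attached to $v$ and $y$. In case 3, let the triangle be $uzq$, with pendant edges $uu'$, $zz'$, and $qq'$. In the last two cases, put $c=uq$ and $F=E-c$, and note that
\begin{equation}\label{eq:avoid}
\text{no single edge lies on all 2-paths from }c.
\end{equation}
This is witnessed by $uvx$ and $qyx$ in case 2, and by $uzq$, $uzz'$, and $qzz'$ in case 3. In all three cases, $F$ is a maximal forest whose components have diameter at least $4$.

By Theorem \ref{thm:main} and Lemma \ref{lem:three}, it suffices to rule out a circuit walk $\veo,\veX(e),\vew,\veX(F)$. Suppose that one exists, and put $\veh=\vew-\veX(e)$ and $\veg=\veX(F)-\vew$. Both vectors are nonzero multiples of circuits. Since $\vew\in[0,1]^E$, the vector $\veh$ is nonnegative on $E-e$, and $\veg$ is nonnegative on $F$.

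Suppose first that $\veg$ has only one nonzero entry. As $F$ is maximal, increasing an entry of $\veX(F)$ violates a rank inequality. So $\vew=\veX(F)-\lambda\veX(e')$ with $e'\in F$ and $0<\lambda\leq1$. Since $|F|\geq4$, Lemma \ref{lem:obstruction} applies to $\veh$. It gives $\vew(e)<1$, so $e=e'$ or $e=c$. Now $F-e'$ contains a 2-path from $e$, by the diameter condition if $e=e'$, and by \eqref{eq:avoid} if $e=c$. The entries of $\veh$ on this path and on $e$ sum to at least $1$, contradicting Lemma \ref{lem:obstruction}.

So $\veg$ has at least two nonzero entries, and hence a negative one. This is impossible in case 1. In cases 2 and 3, Lemma \ref{lem:obstruction} gives $\vew(c)>0$ and
\begin{equation}\label{eq:heavy}
\vew(c)+\vew(f)+\vew(f')\geq2\qquad\text{for every 2-path from $c$ with edges }f,f'.
\end{equation}
By \eqref{eq:avoid} and \eqref{eq:heavy}, $\vew$ is also positive on at least two edges of $F$. So $\veh$ has at least two nonzero entries, and Lemma \ref{lem:obstruction} gives
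\begin{equation}\label{eq:light}
\vew(e)+\vew(f)+\vew(f')\leq1\qquad\text{for every 2-path from $e$ with edges }f,f'.
\end{equation}
If $e=c$, or if $e$ is the second edge of a 2-path from $c$, then \eqref{eq:heavy} and \eqref{eq:light} apply to the same three edges, which is impossible. Up to symmetry, this leaves $e=uv$ in case 2 and $e=uu'$ in case 3.

In case 2, apply \eqref{eq:light} to $uqy$ and $vxy$. The sum of $\vew$ over the $5$-cycle is then at most $2$. Applying \eqref{eq:heavy} to $uvx$ and $qyx$ shows that this sum is at least $4-\vew(c)\geq3$, a contradiction.

In case 3, applying \eqref{eq:light} to $uqz$ gives $\vew(c)+\vew(qz)\leq1$. Applying \eqref{eq:heavy} to $uzq$ and $qzz'$ then gives $\vew(uz)\geq1$ and $\vew(zz')\geq1$. This contradicts \eqref{eq:light} for $uzz'$.
\end{proof}

Combining these bounds with the structure of remote forests gives the exact values.

\begin{theorem}\label{thm:exact}
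Let $G$ have rank at least $3$. Then $\CD(G)\in\{3,4\}$. Suppose in addition that at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $G$ has minimum degree at least $2$;
\item for every triangle of $G$, some edge has no end in the triangle or adjacent to it.
\end{enumerate}
Then $\CD(G)=4$ if and only if $G$ is a pendant pentagon or a forest in which every component has diameter at least $4$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{thm:main} and Lemma \ref{lem:three}. The two listed families have $\CD(G)=4$ by Theorem \ref{thm:four}.

Conversely, let $\CD(G)=4$. By Theorem \ref{thm:main}, there is a remote forest $F$. It has no short chord, by Lemma \ref{lem:fewchords} under (i) and by Lemma \ref{lem:chords} under (ii). By Lemma \ref{lem:fewchords}, it has at most one long chord. If it has one, then $G$ is a pendant pentagon. Otherwise $E=F$, and all components have diameter at least $4$ by Lemma \ref{lem:remote}.
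\end{proof}

If (ii) fails, then all vertices are within distance $2$ of a single triangle. So (ii) holds whenever $G$ is triangle-free, is disconnected, or has diameter at least $6$. Under (i), the answer is especially simple, since $C_5$ is the only graph in the two families without a leaf.

\begin{corollary}\label{cor:complete}
Let $G$ have at least four vertices and minimum degree at least $2$. Then $\CD(G)=4$ if $G$ is the $5$-cycle, and $\CD(G)=3$ otherwise. In particular, $\CD(K_n)=3$ for all $n\geq4$.
\end{corollary}

\section{Conclusion and Final Remarks}\label{sec:concl}

The largest circuit diameter of \eqref{MWF} is $4$, and the value for complete graphs on at least four vertices is $3$. All of our upper bounds use walks through forests along 0/1 circuits, while the lower bounds allow arbitrary circuits. So for graphs satisfying (i) or (ii) of Theorem \ref{thm:exact}, restricting to such walks does not increase the diameter. For all other graphs, it costs at most one step. This holds even though the full set of circuits can have exponential imbalance \cite[Corollary 4.1]{bcklm-25}.

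Our classification leaves one class open: connected graphs that have a leaf and a triangle whose closed neighborhood meets every edge. Their circuit diameter is $3$ or $4$, and both values occur. A triangle with one pendant edge has no forest of diameter $4$, so it has no remote forest, and its value is $3$. The net has value $4$. We do not have a criterion that separates the two values throughout this class.

Finally, our walks remove edges that they later restore, and they need not be monotone for a given linear objective. It would be interesting to know how many steps are required to reach a maximum weight forest when every step must increase the weight.

\end{document}
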